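\documentclass[11pt,a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bF}{\overline{\mathcal{F}}}
\newcommand{\SB}{\operatorname{SB}}
\newcommand{\fSB}{f_{\operatorname{SB}}}
\newcommand{\last}{\operatorname{last}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\independent}{\perp\!\!\!\perp}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
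\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}{Setting}

\title{Optimality of Stable Blankets under Sparse Interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stable blanket of a response is the most predictive set of variables that is stable under interventions. Existing comparisons with arbitrary functions of the variables use an environment that disconnects all intervened children from the response at once. We show that interventions on one child at a time are enough, provided the response is continuous and these children depend on it with H\"older exponent above $1/3$. The stable blanket is then optimal, in every environment, among all measurable predictors that generalize. The interventions may be arbitrarily weak but are allowed to depend on the stable blanket. Faithfulness is not assumed, and the one graphical condition that we use is necessary. At exponent $1/3$ the statement is false. For positive densities we determine the critical exponent for every graph and every collection of simultaneous targets. With $s$ targets at a time it is $1/(2s+1)$ if there are $2s+1$ intervened children none of which is an ancestor of another; otherwise no regularity is needed. For the worst-case risk, we prove that it is necessary and sufficient that half of the intervened children can be perturbed together.
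\end{abstract}

\section{Introduction}

A regression that works under one experimental condition can fail under the next. In a causal model, a change of conditions is an intervention on some of the mechanisms, and a regression generalizes if such interventions leave it unchanged. \citet[Theorem~3.5]{pfister} identified the best set of variables with this property. Their \emph{stable blanket} $\SB(Y)$ is found by discarding the intervened children of the response $Y$, together with their descendants, and taking the Markov blanket of $Y$ in what remains.

The discarded variables can be very informative, so one would like to retain some function of them. This is of no use in an environment that disconnects all of them from $Y$. Many perturbations, however, alter only one or a few mechanisms, as in a single-gene knockdown. Most children of $Y$ then remain informative in every environment, and a predictor might use the intact ones to correct for the altered ones. This paper determines when such a correction is possible.

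\subsection{One intervention at a time}

Let $R_e$ be the mean squared error in environment $e$, and let $\fSB$ be the regression of $Y$ on the stable blanket. Suppose that $f$ is the regression of $Y$ on some feature of the data, and that it is the same in all environments that perturb at most one child of $Y$. If $Y$ is binary and has three intervened children, a majority vote among them can beat $\fSB$ in all of these environments. For a continuous response the situation is different. Under the conditions of Theorem~\ref{thm:main},
\begin{equation}\label{eq:main}
R_e(f)=R_e(\fSB)+\E_e\big[(f-\fSB)^2\big]\qquad\text{in every environment }e.
\end{equation}

The reason is as follows. Let $h(y)$ be the mean of a bounded function of $f$, given $Y=y$ and the stable blanket. Interpolate linearly between the mechanisms that the children use at $Y=y$ and at $Y=y'$. Invariance under single interventions forces the derivative along this path to vanish at both ends. As in the trapezoidal rule, only a cubic error is left. For mechanisms with H\"older exponent $\alpha$ this gives $|h(y')-h(y)|\le c|y'-y|^{3\alpha}$, so $h$ is constant when $\alpha>1/3$.

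\subsection{Related work}

Invariant conditional distributions have been used to find causes \citep{peters} and to predict in new environments \citep{rojas,subbaswamy,christiansen}. \citet{arjovsky} replace subsets of variables by arbitrary features. Our notion of a generalizable predictor is theirs, written in the calibration form of \citet{wald}. The hypothesis that environments differ in few mechanisms is put forward by \citet{schoelkopf} and is used for causal discovery by \citet{perry}.

The closest work is that of \citet{kuehne}. Their Lemma~2 shows that the stable blanket is optimal in each environment among predictors that avoid the discarded variables. Under faithfulness this recovers the theorem of \citet{pfister}. Their Theorem~5 gives worst-case optimality among all predictors when the interventions are strong enough to make all discarded variables uninformative together, at least in a limit. They also allow interventions to add edges, as we do. The graphical condition that we need is due to \citet[Theorem~4.1]{liu}, whose interventions change all targets jointly. \citet{xiang} extends stable blankets to hidden variables and cycles. None of these results covers predictors that use the discarded variables when some of those variables stay informative in every environment.

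Several ideas in the proofs come from other fields. Functions whose law does not depend on any few of their inputs are called correlation immune \citep{siegenthaler}. The Lipschitz case of our argument resembles the fact that a Fisher consistent functional cannot have a vanishing influence function \citep{hampel}. The exponent $1/3$ arises from a cubic error term, as it does for energy conservation in fluids \citep{cet}. Our counterexample is in the spirit of the function of \citet{whitney}, which varies along an arc of critical points, and of the failure of Sard's theorem in infinite dimensions \citep{kupka,bonic}. Finally, it is known that corrupting half of the sensors can blind a binary test \citep{marano}, and that a key question about an adversary is whether two corruptible sets cover all parties \citep{hirt}. Theorem~\ref{thm:minimax} adapts that symmetrization argument to regression.

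\subsection{Contributions}

We extend the optimality of the stable blanket from subsets to all generalizable predictors, and from joint interventions to sparse ones (Theorem~\ref{thm:main}). The regularity that this requires is governed by the least degree of a certain polynomial. For positive densities the resulting condition is necessary and sufficient, including at the critical exponent (Corollary~\ref{cor:iff}). We also bound the gain of a predictor in terms of its bias under single interventions (Proposition~\ref{prop:bias}), and we characterize worst-case optimality (Theorem~\ref{thm:minimax}).

\subsection{Outline}

Section~\ref{sec:setting} describes the environments and the competing predictors. Section~\ref{sec:sb} states the main theorem and then treats sharpness, approximate invariance, fixed graphs and the worst-case risk. Section~\ref{sec:disc} lists what remains open. All proofs are in Appendix~\ref{sec:proofs}.

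\section{Multi-environment regression}\label{sec:setting}

Let $\cG$ be a directed acyclic graph over $X=(X^1,\dots,X^d)$ and $Y$, and let $T\subseteq\{1,\dots,d\}$ be a set of intervention targets. We write $C$ for the children of $Y$ in $T$, and $k=|C|$. The set $D$ consists of $C$ and all its descendants, and $N=\{1,\dots,d\}\setminus D$. The stable blanket $\SB(Y)\subseteq N$ consists of the parents of $Y$, the children of $Y$ in $N$, and the other parents of these children. We put $Z=X^{\SB(Y)}$.

A \emph{design} is a collection $\cF$ of subsets of $C$ that contains all sets with at most one element and is closed under taking subsets. It lists the children that can be perturbed together. The main example is $\cF_s=\{J\subseteq C:|J|\le s\}$ with $s\ge1$.

\begin{setting}[causal model with a design]\label{set}
Each variable takes values in a standard Borel space with a $\sigma$-finite reference measure, and $Y$ takes values in $\cY\subseteq\R$. A \emph{model} assigns to each variable a conditional density given its parents in $\cG$; the density need not depend on all of them. An \emph{environment} replaces the densities of some targets, subject to the following rules.
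\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The perturbed members of $C$ form a set in $\cF$.
\item The new density of $X^j$, $j\in C$, may depend on the ancestors of $X^j$ and on $Z$. The new density of any other target may depend on its parents.
\item $\E_e Y^2<\infty$.
\end{enumerate}
The set of all environments is $\cE$. It contains the unperturbed model, denoted by $e=0$.
\end{setting}

The intervention variables of \citet{pfister} are absorbed into the index $e$. Their environments keep the graph fixed, whereas rule (ii) permits new edges into $C$. These edges change neither $D$ nor $\SB(Y)$, nor the descendants of any member of $C$. Fixed graphs are treated in Section~\ref{sec:fixed}.

In every environment, $N\cup\{Y\}$ is closed under taking parents. The factors of its joint density that involve $y$ belong to $Y$ and to its children in $N$, and none of these is a target. Their product, normalized in $y$, defines a law $\Lambda_z$ with
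\begin{equation}\label{eq:Lambda}
Y\mid X^N\ \sim\ \Lambda_Z\qquad\text{for all }e\in\cE.
\end{equation}
Let $m(z)$ be the mean of $\Lambda_z$, and let $\fSB=m(Z)$. The values of $z$ for which these objects are undefined form a null set in every environment, and we ignore them.

A \emph{predictor} is a measurable real function $f$ of $X$ and of an independent uniform variable $U$, which allows randomization. Its risk is $R_e(f)=\E_e[(Y-f)^2]$.

\begin{definition}[generalizable and unbiased predictors]
A predictor $f$ is \emph{generalizable} if $\E_e(Y\mid f)=f$ almost surely for all $e\in\cE$. It is \emph{unbiased} if $f-\fSB$ is bounded and $\E_e(f-Y)=0$ for all $e\in\cE$.
\end{definition}

If a feature $\Phi(X)$ has a regression function that is common to all environments, then this regression is generalizable by the tower property. Generalizable sets correspond to $\Phi(X)=X^S$. Both kinds of predictors can beat the stable blanket.

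\begin{example}[toy model]\label{ex:toy}
Let $Y$ be uniform on $\{0,1\}$, let $X^1,X^2,X^3$ be targets whose only parent is $Y$, and take the design $\cF_1$. The stable blanket is empty. If $X^j=Y$ for all $j$, the majority of the three children is generalizable and has risk zero.

Suppose instead that each child is flipped independently with probability $\rho<1/2$. Put $a_j=(X^j-\rho)/(1-2\rho)$ and
\[
F=a_1a_2+a_1a_3+a_2a_3-2a_1a_2a_3 .
\]
However $X^3$ is perturbed, $\E_e(F\mid Y,a_3)=Y^2+2a_3(Y-Y^2)=Y$. The same holds for the other children. For small $\varepsilon>0$, the predictor $1/2+\varepsilon(F-1/2)$ is therefore unbiased and has smaller risk than $\fSB$ in every environment.
\end{example}

\begin{definition}[regression optimality]
The stable blanket is \emph{regression optimal} if $R_e(\fSB)\le R_e(f)$ for all $e\in\cE$ and all predictors $f$ that are generalizable or unbiased.
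\end{definition}

\section{Stable blankets}\label{sec:sb}

Regression optimality depends on how smoothly the children react to $Y$ and on how hard it is to hold a vote among them. For $j\in C$, let $p_j^y$ be the unperturbed density of $X^j$ at $Y=y$, viewed as a function of $x^j$ and the other parents.

\begin{definition}[positive and regular models]
A model is \emph{positive} if $p_j^y>0$ everywhere for all $j\in C$ and $y\in\cY$. For $\alpha\in(0,1]$, it is \emph{$\alpha$-regular} if $\cY$ and the supports of the $\Lambda_z$ are intervals, and if on each compact subinterval of $\cY$ there is a constant $L$ such that
\begin{equation}\label{eq:holder}
\frac12\int\big|p_j^{y'}-p_j^{y}\big|\,dx^j\le L|y'-y|^\alpha
\end{equation}
for all $j\in C$ and all values of the other parents.
\end{definition}

Integrals are taken with respect to the reference measures. Condition \eqref{eq:holder} holds with $\alpha=1$ for a Lipschitz function of the parents plus noise with a density of bounded variation. Nondegenerate linear Gaussian models are positive and $1$-regular.

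The next definition abstracts the polynomial in Example~\ref{ex:toy}. A polynomial on $\R^C$ is \emph{multi-affine} if it is affine in each coordinate. We write $\partial_A=\prod_{j\in A}\partial_j$, and $\zero,\one$ for the constant vectors.

\begin{definition}[votes]
Let $\cA$ be a collection of subsets of $C$. An \emph{$\cA$-vote} is a multi-affine polynomial $g$ with $g(\zero)=0$, $g(\one)=1$ and
\begin{equation}\label{eq:vote}
\partial_Ag(\zero)=\partial_Ag(\one)=0\qquad\text{for all nonempty }A\in\cA .
\end{equation}
The least degree of an $\cA$-vote is $\deg(\cA)$. If there is no vote, $\deg(\cA)=\infty$.
\end{definition}

The graph enters because a perturbed child can react to its ancestors. For $A\subseteq C$, let $\last(A)$ be the set of members of $A$ with no proper descendant in $A$, and put
\[
\bF=\{A\subseteq C:\last(A)\in\cF\}\supseteq\cF .
\]
Let $w$ be the largest size of a subset of $C$ in which no member is an ancestor of another.

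\begin{proposition}[degree of sparse designs]\label{prop:degree}
For every $s\ge1$,
\[
\deg(\cF_s)=\begin{cases}2s+1&\text{if }k>2s,\\ \infty&\text{if }k\le 2s,\end{cases}
\qquad
\deg(\bF_s)=\begin{cases}2s+1&\text{if }w>2s,\\ \infty&\text{if }w\le 2s.\end{cases}
\]
In particular, every design satisfies $3\le\deg(\cF)\le\deg(\bF)$.
\end{proposition}

There is one further way to beat the stable blanket. A child of $Y$ in $D\setminus C$ is discarded although its own mechanism never changes. Let $N^+\supseteq N$ be the set that remains when such children and their descendants are removed from $\{1,\dots,d\}$. It contains all variables exactly when the condition of \citet{liu} holds:
\begin{equation}\label{eq:star}
\text{every child of $Y$ in $D$ belongs to $C$.}\tag{$\star$}
\end{equation}

\begin{theorem}[stable blankets are optimal under sparse interventions]\label{thm:main}
In Setting~\ref{set}, let $\kappa=\deg(\bF)$ if the model is positive and $\kappa=\deg(\cF)$ otherwise. Suppose that $\kappa=\infty$, or that the model is $\alpha$-regular with $\alpha\kappa>1$. Let $f$ be a generalizable or unbiased predictor that depends on $X$ only through $X^{N^+}$. Then, for every $e\in\cE$,
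\[
R_e(f)=R_e(\fSB)+\E_e\big[(f-\fSB)^2\big].
\]
If $f$ is generalizable, then also $f\independent Y\mid Z$ in every environment. In particular, the stable blanket is regression optimal under \eqref{eq:star}.
\end{theorem}

By Proposition~\ref{prop:degree}, one intervention at a time suffices whenever $\alpha>1/3$, however many children $Y$ has. Perturbing $\lceil k/2\rceil$ children at a time suffices in every model, and $\lceil w/2\rceil$ suffice in every positive model.

The intervention stable sets of \citet{pfister} lie in $N$, and their regressions are generalizable in Setting~\ref{set}. Their comparison of these sets with $\SB(Y)$ is thus included, on every graph, in the case where $\cF$ consists of all subsets of $C$. The identity shows in addition that the optimal predictor is unique. It is equivalent to $\E_e[(Y-\fSB)f]=0$, so it extends to weighted averages of generalizable predictors, such as those formed by stabilized regression.

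The interventions on $C$ can be arbitrarily weak. The proof uses the hypothesis on $f$ only through equations $\E_e\psi=0$ with $|\psi|\le|Y|+\text{const}$. Apply each new mechanism in $C$ only with probability $\eta$, and keep the old one otherwise. Then $\E_e\psi$ is a polynomial in $\eta$. If it vanishes for all small $\eta$, it vanishes at $\eta=1$.

\subsection{The critical exponent}

The conditions of Theorem~\ref{thm:main} cannot be relaxed for positive models.

\begin{theorem}[failure at the critical exponent]\label{thm:sharp}
Fix $\cG$, $T$ and $\cF$, and let $\kappa=\deg(\bF)$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $\kappa<\infty$, there are a positive $(1/\kappa)$-regular model and a generalizable predictor $f$ with $R_e(f)<R_e(\fSB)=1/12$ for all $e\in\cE$.
\item If \eqref{eq:star} fails, the same holds with a positive $1$-regular model.
\end{enumerate}
In (ii), and in (i) when $\cF=\cF_s$, the model can be chosen so that $f$ is not randomized and $\sup_eR_e(f)$ is arbitrarily small.
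\end{theorem}

On a bounded interval, regularity with one exponent implies regularity with all smaller exponents. The two theorems therefore give a complete criterion.

\begin{corollary}[characterization of regression optimality]\label{cor:iff}
Fix $\cG$, $T$, $\cF$ and $\alpha\in(0,1]$. The stable blanket is regression optimal in all positive $\alpha$-regular models if and only if \eqref{eq:star} holds and $\alpha\deg(\bF)>1$. For $\cF=\cF_s$, the second condition reads
\[
w\le 2s\qquad\text{or}\qquad\alpha>\frac1{2s+1}.
\]
\end{corollary}

\subsection{Approximately unbiased predictors}

For Lipschitz mechanisms, every gain over the stable blanket is paid for by bias under a single intervention. For $j\in C$, let $\beta_j(f)$ be the supremum minus the infimum of $\E_e(f-Y)$ over the environments that perturb only $X^j$.

\begin{proposition}[gain is bounded by bias]\label{prop:bias}
In Setting~\ref{set}, let $\cY=\R$, and let \eqref{eq:holder} hold on all of $\R$ with $\alpha=1$. Suppose that each $\Lambda_z$ has a Lebesgue density $\lambda_z$ with
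\begin{equation}\label{eq:stein}
\int_y^\infty\big(v-m(z)\big)\lambda_z(v)\,dv\le\sigma^2\lambda_z(y)\qquad\text{for all }y.
\end{equation}
If $f$ depends on $X$ only through $X^{N^+}$ and $f-\fSB$ is bounded, then
\[
R_0(f)\ge R_0(\fSB)+\E_0\big[(f-\fSB)^2\big]-2\sigma^2L\sum_{j\in C}\beta_j(f).
\]
If $\Lambda_z=\mathcal N(m(z),\sigma^2)$, then \eqref{eq:stein} is an equality, and the bound remains true when $\beta_j$ is computed over environments that add no edges to $\cG$.
\end{proposition}

\subsection{Environments with a fixed graph}\label{sec:fixed}

Let $\cE^\circ\subseteq\cE$ be the environments that add no edges. Even for this smaller class, no useful feature can be added to the stable blanket. If $\Lambda_z$ is Gaussian, the blanket cannot be replaced by a better feature either.

\begin{corollary}[fixed graphs]\label{cor:fixed}
In Setting~\ref{set}, let $\Phi$ and $f$ be measurable functions of $X^{N^+}$.
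\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Suppose that $\deg(\cF)=\infty$, or that the model is $\alpha$-regular with $\alpha\deg(\cF)>1$. If $\E_e(Y\mid Z,\Phi)=f$ for all $e\in\cE^\circ$, then $f=\fSB$ almost surely for all $e\in\cE^\circ$.
\item Suppose that $\Lambda_z=\mathcal N(m(z),\sigma^2)$ and that \eqref{eq:holder} holds on $\R$ with $\alpha=1$. If $\E_e(Y\mid f)=f$ for all $e\in\cE^\circ$, then $R_e(f)\ge R_e(\fSB)$ for all $e\in\cE^\circ$.
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:main} as a whole is false with $\cE^\circ$ in place of $\cE$. Consider $Z\to Y\to X^1$ with $T=\{1\}$. Let $Z$ be uniform on $\{-1/2,0,1/2\}$, let $Y\in\{-1,1\}$ have conditional mean $Z$, and let $X^1=Y$, with values in $\{-1,1\}$. The variable $V=1-6Z^2$ satisfies $\E(V\mid Y)=0$, so $Z+\varepsilon VX^1$ has no bias on $\cE^\circ$. Since $\E_0[(Y-Z)VX^1]=1/12$, it beats $\fSB=Z$ in the unperturbed model for small $\varepsilon>0$.

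\subsection{Worst-case risk}

We finally drop all constraints on $f$ and compare the values of $\sup_{e\in\cE}R_e(f)$. Smoothness is of no help here, but it is still unnecessary to perturb all children together.

\begin{theorem}[half of the children suffice]\label{thm:minimax}
Fix $\cG$, $T$ and $\cF$. The predictor $\fSB$ minimizes $\sup_{e\in\cE}R_e(f)$ over all predictors in every model if and only if \eqref{eq:star} holds and $C$ is the union of two members of $\cF$. For $\cF=\cF_s$, the second condition is $k\le 2s$. If either condition fails, there is a linear Gaussian counterexample.
\end{theorem}

\section{Discussion}\label{sec:disc}

Discarding every intervened child looks wasteful when only one of them changes at a time. For a continuous response and mechanisms with H\"older exponent above $1/3$, our results show that exact generalization leaves no better choice under \eqref{eq:star}. For a discrete response, or for rougher mechanisms, a vote among the children can do better. So can a predictor that accepts some bias, if fewer than half of the children change together.

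These are population results, and they involve infinitely many environments. We have not studied estimation from finitely many samples. The exact exponent is known only for positive models and for the interventions of Setting~\ref{set}. Without positivity, and for fixed graphs, we have given sufficient conditions only.

\appendix
\section{Proofs}\label{sec:proofs}

We write $\one_J$ for the indicator vector of $J\subseteq C$. A multi-affine polynomial has the expansion
\begin{equation}\label{eq:taylor}
g(t)=\sum_{A\subseteq C}\partial_Ag(b)\prod_{j\in A}(t_j-b_j)
\end{equation}
around every point $b\in\R^C$.

\begin{proof}[Proof of Proposition~\ref{prop:degree}]
Let $g$ be an $\cF_s$-vote; every $\bF_s$-vote is one. The polynomial $\gamma(t)=g(t\one)$ is not constant. By \eqref{eq:vote} and \eqref{eq:taylor}, its derivative has zeros of order at least $s$ at $0$ and at $1$. Hence $g$ has degree at least $2s+1$.

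Suppose that $w>2s$. Choose $C_0\subseteq C$ with $2s+1$ members, none an ancestor of another. Let $g$ be the multi-affine polynomial in $(t_j)_{j\in C_0}$ that equals the majority function on $\{0,1\}^{C_0}$. If $s+1$ of its arguments equal $b\in\{0,1\}$, then $g=b$ for all real values of the others. Let $A\in\bF_s$ be nonempty. If $A\not\subseteq C_0$, then $\partial_Ag\equiv0$. Otherwise $A=\last(A)$ has at most $s$ members, and \eqref{eq:vote} follows. So $g$ is an $\bF_s$-vote of degree at most $2s+1$.

Suppose that $w\le2s$. By the theorem of \citet{dilworth}, a finite partially ordered set whose largest antichain has $w$ elements is a disjoint union of $w$ chains. For the ancestral order, this splits $C$ into two sets $J$ and $J'$, each a union of at most $s$ chains. All subsets of $J$ and of $J'$ belong to $\bF_s$. Expanding a vote around $\zero$ and around $\one$ would give $g(\one_J)=0$ and $g(\one_J)=1$. So there is no vote.

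The same arguments, with all members of $C$ treated as incomparable, give $\deg(\cF_s)$. The last claim follows from $\cF_1\subseteq\cF\subseteq\bF$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Regard $U$ as an isolated variable in $N$. Replace the densities of the children of $Y$ in $D\setminus C$ by densities that do not depend on $y$. This changes neither the hypotheses on the model nor the law of $(Y,X^{N^+})$ in any environment. We may thus assume that $y$ enters the densities of $D$ only through $C$.

Fix $e\in\cE$. Call an environment \emph{adjacent} if it agrees with $e$ outside $C$. Such an environment is given by a family $q=(q_j)_{j\in J}$ of new densities with $J\in\cF$, and $e$ itself is adjacent. All adjacent environments share the law $\nu$ of $(Y,Z)$ and the conditional law $\pi_z$ of $X^N$ given $Z=z$. By \eqref{eq:Lambda}, $X^N\independent Y\mid Z$. The conditional law of $X$ given $(Y,Z)=(y,z)$ is therefore
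\[
K_q(dx\mid y,z)=\prod_{j\in J}q_j\prod_{j\in C\setminus J}p_j^y\ \mu_z(dx),
\qquad
\mu_z(dx)=\prod_{l\in D\setminus C}p_{l,e}\ dx^D\,\pi_z(dx^N),
\]
where $p_{l,e}$ is the density of $X^l$ in $e$. The measure $\mu_z$ does not depend on $y$. We write $K$ for the case $J=\varnothing$, and $K_q\psi(y,z)$ for the integral of $\psi(y,\cdot)$.

\medskip\noindent\emph{Step 1: localization.}
Call a bounded function $u(x)$ \emph{immune} if, for every adjacent environment, $K_qu=Ku$ holds $\nu$-almost everywhere.

Suppose that $|\psi(y,x)|\le|y|+\text{const}$ and that $\psi$ has mean zero in all adjacent environments. For a measurable set $B$, use the densities $q_j$ when $(y,z)\in B$ and the densities $p_j^y$ otherwise. This is again an adjacent environment. Subtracting the equation for $J=\varnothing$ gives $\int_B(K_q\psi-K\psi)\,d\nu=0$. Since $B$ is arbitrary,
\begin{equation}\label{eq:local}
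K_q\psi=K\psi\qquad\nu\text{-almost everywhere}.
\end{equation}

If $f$ is unbiased, this shows that $f-\fSB$ is immune. If $f$ is generalizable, apply \eqref{eq:local} to $\psi=(y-f)1\{f\in I\}$ for all bounded intervals $I$ with rational endpoints. For almost every $(y,z)$, the laws $\rho_q$ and $\rho$ of $f$ under $K_q$ and $K$ then satisfy $(y-v)\rho_q(dv)=(y-v)\rho(dv)$. They agree on $\R\setminus\{y\}$ and both have mass one, so they are equal. Hence $\varphi(f)$ is immune for every bounded measurable $\varphi$.

\medskip\noindent\emph{Step 2: a polynomial for each pair of responses.}
Let $u$ be immune with $|u|\le1$, and put $h=Ku$. For $y,y'\in\cY$ define
\[
g(t)=g_{y,y',z}(t)=\int u\prod_{j\in C}\big((1-t_j)p_j^y+t_jp_j^{y'}\big)\,d\mu_z .
\]
This polynomial is multi-affine, with $g(\zero)=h(y,z)$ and $g(\one)=h(y',z)$. Its coefficients are
\begin{equation}\label{eq:coef}
\partial_Ag(\zero)=\int u\prod_{j\in A}\big(p_j^{y'}-p_j^y\big)\prod_{j\in C\setminus A}p_j^y\,d\mu_z .
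\end{equation}
Take absolute values and integrate out the variables of $D$ in reverse causal order. This shows that the integral converges absolutely, and that under \eqref{eq:holder}
\begin{equation}\label{eq:coefbound}
|\partial_Ag(\zero)|\le\big(2L|y'-y|^\alpha\big)^{|A|}.
\end{equation}

Let $\cA=\bF$ if the model is positive and $\cA=\cF$ otherwise. We claim that, for each fixed $y'$ and each nonempty $A\in\cA$,
\begin{equation}\label{eq:claim}
\partial_Ag_{y,y',z}(\zero)=0\qquad\text{for $\nu$-almost every }(y,z).
\end{equation}
For $J\in\cF$, the choice $q_j=p_j^{y'}$, $j\in J$, is an adjacent environment. So $g(\one_J)=g(\zero)$ almost everywhere. For $A\in\cF$, the claim now follows from
\[
\partial_Ag(\zero)=\sum_{J\subseteq A}(-1)^{|A\setminus J|}g(\one_J).
\]

Now let the model be positive, and let $J=\last(A)\in\cF$. Assign each $i\in A\setminus J$ to one of its descendants in $J$. For $j\in J$, let $b_j$ be the product of $p_i^{y'}/p_i^y-1$ over the $i$ assigned to $j$. It is a function of the ancestors of $X^j$, and \eqref{eq:coef} becomes
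\begin{equation}\label{eq:coef2}
\partial_Ag(\zero)=\int u\prod_{j\in J}b_j\big(p_j^{y'}-p_j^y\big)\prod_{j\in C\setminus J}p_j^y\,d\mu_z .
\end{equation}
For $n\ge1$, put $b_{j,n}=b_j1\{|b_j|\le n\}$ and
\[
q_j^\pm=p_j^y+\frac{\max(\pm b_{j,n},0)}{n}\big(p_j^{y'}-p_j^y\big).
\]
These are convex combinations of $p_j^y$ and $p_j^{y'}$, and Setting~\ref{set} permits them as new densities. They satisfy $b_{j,n}(p_j^{y'}-p_j^y)=n(q_j^+-q_j^-)$. With $b_{j,n}$ in place of $b_j$, the integral \eqref{eq:coef2} is thus a linear combination of terms $K_qu$ whose coefficients sum to zero. It vanishes almost everywhere because $u$ is immune. Dominated convergence as $n\to\infty$ proves \eqref{eq:claim}.

Each $\Lambda_z$ is absolutely continuous with respect to the reference measure of $Y$. By Fubini's theorem, the equation in \eqref{eq:claim} therefore holds for almost every $z$ and $\Lambda_z\otimes\Lambda_z$-almost every $(y,y')$. We may exchange $y$ and $y'$, and $g_{y',y,z}(t)=g_{y,y',z}(\one-t)$. It follows that $g_{y,y',z}$ satisfies \eqref{eq:vote} for almost all $(z,y,y')$ in this sense.

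\medskip\noindent\emph{Step 3: $h$ does not depend on $y$.}
Let $\mathcal V$ be the vector space of multi-affine polynomials that satisfy \eqref{eq:vote}. If $g\in\mathcal V$ has degree less than $\kappa$, then $g(\one)=g(\zero)$. Otherwise $(g-g(\zero))/(g(\one)-g(\zero))$ would be a vote of degree less than $\kappa$. For $\kappa=\infty$, this already gives $h(y,z)=h(y',z)$ almost everywhere.

For $\kappa<\infty$, it shows that the functional $g\mapsto g(\one)-g(\zero)$ on $\mathcal V$ vanishes on the kernel of the linear map $g\mapsto(\partial_Ag(\zero))_{|A|\ge\kappa}$. The functional thus factors through this map, and
\[
|g(\one)-g(\zero)|\le c\max_{|A|\ge\kappa}|\partial_Ag(\zero)|\qquad\text{for all }g\in\mathcal V,
\]
with $c$ depending only on $\cA$. Fix $z$ outside the null set of Step~2, and a nondegenerate compact subinterval $I$ of the support of $\Lambda_z$. By \eqref{eq:coefbound},
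\[
|h(y',z)-h(y,z)|\le c'|y'-y|^{\alpha\kappa}
\]
for $\Lambda_z\otimes\Lambda_z$-almost all pairs in $I^2$. These pairs are dense in $I^2$. The function $h(\cdot,z)$ is continuous by \eqref{eq:taylor} and \eqref{eq:coefbound}, so the inequality holds on all of $I^2$. Splitting the interval between $y$ and $y'$ into $n$ equal parts multiplies the bound by $n^{1-\alpha\kappa}$, which tends to zero. So $h(\cdot,z)$ is constant on the support of $\Lambda_z$.

\medskip\noindent\emph{Step 4: conclusion.}
For immune $u$, we have shown that $\E_e(u\mid Y,Z)=h(Y,Z)$ is almost surely a function of $Z$. For unbiased $f$, take $u=f-\fSB$. Since $\E_e(Y-\fSB\mid Z)=0$, we obtain
\[
\E_e\big[(Y-\fSB)(f-\fSB)\big]=0 .
\]
For generalizable $f$, taking $u=\varphi(f)$ for all bounded $\varphi$ gives $f\independent Y\mid Z$. As $f=\E_e(Y\mid f)$ is square integrable, the same orthogonality follows. Expanding $R_e(f)$ yields \eqref{eq:main}.
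\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $Y$ be uniform on $\cY=[0,1]$, whatever the values of its parents. All variables not specified below are independent fair coins. Then $\Lambda_z$ is uniform, and $R_e(\fSB)=1/12$ in every environment.

For (ii), take a child $j\in D\setminus C$ of $Y$, and let $X^j=Y+\sigma\varepsilon$ with $\varepsilon$ standard normal. Since $j$ is not a target, the law of $(Y,X^j)$ never changes. So $\E(Y\mid X^j)$ is generalizable, and its risk is at most $\sigma^2$.

For (i), each child will report a noisy version of the function $1_{[0,Y]}\in L^\kappa[0,1]$, and a vote will be taken at every point of $[0,1]$. Recall that $\kappa\ge3$.

\medskip\noindent\emph{The model.}
For a dyadic interval $I\subseteq[0,1]$, let $H_I$ be $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Put
\[
\chi_I=|I|^{-1/\kappa}H_I,\qquad c_I(y)=|I|^{1/\kappa-1}\operatorname{dist}(y,\R\setminus I).
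\]
Add one index $*$ with $\chi_*=1$ and $c_*(y)=y$. Each $\chi_I$ has norm one in $L^\kappa$. Since $\int_0^yH_I=\operatorname{dist}(y,\R\setminus I)$, the Haar expansion of $1_{[0,y]}$ reads
\begin{equation}\label{eq:haar}
1_{[0,y]}=\sum_Ic_I(y)\chi_I .
\end{equation}
At most one interval of each length $2^{-l}$ contributes. Hence $\sum_Ic_I(y)\le S:=1+\sum_{l\ge0}2^{-l/\kappa}$, and \eqref{eq:haar} converges absolutely in $L^\kappa$. For $\delta=|y'-y|>0$,
\begin{equation}\label{eq:haarholder}
\sum_I|c_I(y')-c_I(y)|\le\delta+2\sum_{l\ge0}2^{-l/\kappa}\min(1,2^l\delta)\le c\,\delta^{1/\kappa}.
\end{equation}
The last step splits the sum at $2^l=1/\delta$ into two geometric series.

Each $X^j$, $j\in C$, takes a value $a_j$ in the countable set $\{0\}\cup\{\pm2S\chi_I\}_I$, and its law depends on $Y$ only. With probability $1/2$, it is drawn from a fixed symmetric law with full support. Otherwise it equals $2S\chi_I$ with probability $c_I(Y)/S$, and $0$ with the remaining probability. The model is positive, and it is $(1/\kappa)$-regular by \eqref{eq:haarholder}. By \eqref{eq:haar}, an unperturbed child satisfies $\E(a_j\mid Y=y)=1_{[0,y]}$ in $L^\kappa$.

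\medskip\noindent\emph{The predictor.}
Let $g$ be an $\bF$-vote of degree $\kappa$, and put
\[
F=\int_0^1g\big((a_j(v))_{j\in C}\big)\,dv .
\]
All possible values of $a_j$ have $L^\kappa$ norm at most $2S$. H\"older's inequality thus gives a constant $M$ with $|F|\le M$.

Let $e$ perturb the set $J\in\cF$ of children, and condition on $Y=y$. Put $b=1_{[0,y]}$. Expanding $g$ around $b(v)\one\in\{\zero,\one\}$ and using \eqref{eq:vote} gives
\[
F=y+\sum_{A\notin\bF,\ |A|\le\kappa}\ \int_0^1\partial_Ag\big(b(v)\one\big)\prod_{j\in A}\big(a_j(v)-b(v)\big)\,dv .
\]
For $A\notin\bF$ we have $\last(A)\not\subseteq J$, so some $i\in\last(A)$ is unperturbed. The other members of $A$ are not descendants of $i$. Given $Y$, the variable $a_i$ is therefore independent of them jointly. By H\"older's inequality, the term indexed by $A$ is a bounded linear functional of $a_i-b\in L^\kappa$, and so it has mean zero. This proves $\E_e(F\mid Y)=Y$ for all $e\in\cE$.

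Let $\Phi=1\{U\le1/2+F/(2M)\}$. Given $Y$, it is Bernoulli with parameter $1/2+Y/(2M)$ in every environment. The law of $(Y,\Phi)$ is thus invariant, and $Y$ and $\Phi$ are correlated. So $f=\E(Y\mid\Phi)$ is generalizable and has risk below $1/12$.

\medskip\noindent\emph{Sparse designs.}
For $\cF=\cF_s$, let $g$ be the majority vote on the set $C_0$ from the proof of Proposition~\ref{prop:degree}. Let each $X^j$, $j\in C_0$, consist of $n$ conditionally independent copies of $(a_j,U_j)$, where $U_j$ is an independent uniform variable on $[0,1)$. This multiplies the H\"older constant by at most $n$. Compute $\Phi_l$ from the $l$-th copies, with $\sum_{j\in C_0}U_j\bmod 1$ in place of $U$.

Condition on $Y$ and on the perturbed members of $C_0$. At least $s+1$ members are unperturbed. They keep their joint law, since none is an ancestor of another member of $C_0$. Each copy of $F$ then has mean $Y$ by the majority property, and each sum modulo one is uniform and independent of it. So $\Phi_1,\dots,\Phi_n$ are independent Bernoulli variables with parameter $1/2+Y/(2M)$. The predictor $\E(Y\mid\Phi_1,\dots,\Phi_n)$ is therefore generalizable. Its risk is at most that of $2M(n^{-1}\sum_l\Phi_l-1/2)$, which is at most $M^2/n$.
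\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
We use the reduction and notation from the proof of Theorem~\ref{thm:main}, with $e=0$, $u=f-\fSB$ and $h=Ku$. The assertion is equivalent to
\begin{equation}\label{eq:biasgoal}
\E_0\big[(Y-m(Z))u\big]\le\sigma^2L\sum_{j\in C}\beta_j(f).
\end{equation}
Formulas \eqref{eq:coef} and \eqref{eq:coefbound} do not require immunity; the second holds with an extra factor $\sup|u|$. They show that $h$ is uniformly Lipschitz in $y$, and that
\[
h(y+\delta,z)-h(y,z)=\sum_{j\in C}\partial_jg_{y,y+\delta,z}(\zero)+O(\delta^2)
\]
uniformly in $(y,z)$.

Write the left side of \eqref{eq:stein} as $\tau(y,z)\lambda_z(y)$ with $0\le\tau\le\sigma^2$. The function $\tau$ is the kernel of \citet{stein}. Integration by parts and dominated convergence give
\begin{equation}\label{eq:steinid}
\E_0\big[(Y-m(Z))u\big]=\E_0[\tau\,\partial_yh]=\lim_{\delta\downarrow0}\sum_{j\in C}\E_0\Big[\frac{\tau}{\delta}\,\partial_jg_{Y,Y+\delta,Z}(\zero)\Big].
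\end{equation}
Fix $j$ and $\delta$, and put $r=\tau\,(p_j^{y+\delta}-p_j^y)/(\sigma^2L\delta)$. Its positive and negative parts $r^\pm$ have the same integral $\theta$ over $x^j$, and $\theta\le1$ by \eqref{eq:holder}. So $q_j^\pm=r^\pm+(1-\theta)p_j^y$ define two environments $e^\pm$ that perturb only $X^j$. By \eqref{eq:coef}, the $j$-th term in \eqref{eq:steinid} equals
\[
\sigma^2L\,(\E_{e^+}u-\E_{e^-}u)\le\sigma^2L\beta_j(f).
\]
This proves \eqref{eq:biasgoal}. In the Gaussian case $\tau\equiv\sigma^2$, so $e^\pm$ add no edges.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Fix $e\in\cE^\circ$, and consider only the adjacent environments in $\cE^\circ$. Since $Y$ is a parent of every member of $C$, the switching argument of Step~1 remains available for sets $B$ that depend on $y$ alone.

(i) The function $\psi=(y-f)1\{f\in I\}1\{z\in B_2\}$ has mean zero in these environments, for every measurable $B_2$. Switching on $\{y\in B_1\}$ gives the integral identity of Step~1 for all rectangles $B_1\times B_2$, which is enough for \eqref{eq:local}. With $\cA=\cF$, Steps~2 to~4 use only $e$ and the environments $q_j=p_j^{y'}$, and these add no edges. So \eqref{eq:main} holds. On the other hand $R_e(f)\le R_e(\fSB)$, because $f=\E_e(Y\mid Z,\Phi)$. Hence $f=\fSB$ almost surely.

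(ii) Repeat Step~1, conditioning on $Y$ alone. It shows that the law of $(Y,f)$ is the same in all these environments. Let $e_0$ be the one that perturbs no member of $C$. Apply \eqref{eq:biasgoal} to the model $e_0$ and the predictors $\fSB\pm\varphi(f)$ with $\varphi$ bounded. All $\beta_j$ vanish, so $\E_{e_0}[(Y-\fSB)\varphi(f)]=0$. Truncation and dominated convergence give $\E_{e_0}[(Y-\fSB)f]=0$, and thus $R_{e_0}(f)\ge R_{e_0}(\fSB)$. Both risks are the same in $e$ as in $e_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Assume \eqref{eq:star}, and let $C$ be the union of $J_1,J_2\in\cF$. We may take these sets to be disjoint. Fix $e\in\cE$. We construct a mixture of adjacent environments under which $\E(Y\mid X)=\fSB$.

We pair $Y$ with a decoy $Y'$ by the classical decomposition of a centered law into centered two-point laws. Given $z$, put $r=y-m(z)$, $r'=y'-m(z)$ and $c(z)=\frac12\int|r|\,\Lambda_z(dy)$. If $r=0$ or $c(z)=0$, let $Y'=y$. Otherwise draw $Y'$ from the probability measure
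\[
c(z)^{-1}|r'|\,1\{rr'<0\}\,\Lambda_z(dy').
\]
The function $r|r'|1\{rr'<0\}$ changes sign when $y$ and $y'$ are exchanged. Therefore
\begin{equation}\label{eq:decoy}
\E\big[(Y-m(Z))\,G(Y,Y',Z)\big]=0
\end{equation}
for every bounded $G$ that is symmetric in its first two arguments.

A probability kernel into a Borel space can be realized by a measurable function of its argument and an independent uniform variable \citep[Lemma~3.22]{kallenberg}. So we can write $Y'=\xi(Y,Z,V)$ with $V$ uniform. For $v\in[0,1]$ and $i\in\{1,2\}$, let $e(v,i)$ be the adjacent environment with $q_j=p_j^{\xi(y,z,v)}$ for $j\in J_i$. Choose $v$ and $i$ uniformly and independently. Under this mixture, the law of $X$ given $(Y,Y',Z)=(y,y',z)$ is
\[
\frac12\Big(\prod_{j\in J_1}p_j^{y'}\prod_{j\in J_2}p_j^{y}+\prod_{j\in J_1}p_j^{y}\prod_{j\in J_2}p_j^{y'}\Big)\mu_z(dx),
\]
which is symmetric in $(y,y')$. By \eqref{eq:decoy}, $Y-m(Z)$ is orthogonal to every bounded function of $X$. So $\fSB$ is the conditional mean of $Y$ given $X$ under the mixture. For every predictor $f$, it follows that
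\[
\sup_{e'\in\cE}R_{e'}(f)\ge\frac12\sum_{i=1}^2\int_0^1R_{e(v,i)}(f)\,dv\ge R_e(\fSB).
\]
Taking the supremum over $e$ proves sufficiency.

For necessity, let $Y$, the noise variables $\varepsilon_j$ and all unspecified variables be independent and standard normal. In both models below, $R_e(\fSB)=1$ for all $e$. If \eqref{eq:star} fails, let $X^j=Y+\sigma\varepsilon_j$ for a child $j\in D\setminus C$ of $Y$. The predictor $X^j$ has risk $\sigma^2$ in every environment.

If no two members of $\cF$ cover $C$, let $X^j=Y+\sigma\varepsilon_j$ for all $j\in C$. Choose $\hat J\in\cF$ to minimize the range of $(X^j)_{j\in C\setminus\hat J}$, breaking ties in a fixed order, and let $f$ be the smallest of these values. Put $\eta=\sigma\max_{j\in C}|\varepsilon_j|$, and let $J$ be the set of perturbed children. The values outside $J$ lie within $\eta$ of $Y$, so the minimal range is at most $2\eta$. Some member of $C$ lies outside $J\cup\hat J$, and hence $|f-Y|\le3\eta$. Thus $\sup_eR_e(f)\le9k\sigma^2$. In both cases the worst-case risk is below $1$ for small $\sigma$.
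\end{proof}

\end{document}
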